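\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\En}{\mathcal E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Pd}{\mathbb P_d}
\newcommand{\Qi}{\mathcal I}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hS}{\widehat\Sigma}

\title{Double Descent in Partially Linear Spatial Regression\\ over Fine Triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} We study estimation and SCAD selection of the linear coefficients in a partially linear spatial model, when the surface is fitted by splines of degree $d$ over $K$ triangles and the roughness penalty tends to zero. No upper bound is placed on $K$. With $n$ random locations and $D=(d+1)(d+2)/2$, the spline starts to interpolate the data at $K\asymp n^{1+1/D}$, long after its dimension has passed $n$. Below this threshold the estimator is asymptotically normal, with effective sample size of order $n\min\{1,(n/K)^D\}$. At the threshold it is inconsistent. Above it consistency returns: the error, multiplied by $\log\{\min(K/n,n)\}\log\log n$, has an explicit limit law with Cauchy marginals. On each side we give a necessary and sufficient condition on the shrinkage parameter for consistent selection. The main tool is a tail bound for the least singular value of a random bivariate Vandermonde matrix. The proofs are in the appendices.

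\medskip\noindent\textit{Key words and phrases:} Bivariate splines, Cauchy limit, Double descent, Interpolation, Partially linear models, Variable selection.
\end{quotation}

\section{Introduction}

An analyst who adjusts a regression for location by splines over a triangulation must decide how fine the mesh should be. A complicated boundary calls for many triangles, whatever the sample size. Consider the partially linear spatial model
\begin{equation}\label{model}
Y_i=Z_i^\top\beta_0+\alpha_0(X_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with sites $X_i$ in a planar domain $\Omega$ and covariates $Z_i\in\mathbb R^p$. Building on Lai and Wang (2013) and Wang et al.\ (2020), Wang and Wang (2021) fit (\ref{model}) with a roughness penalty $\lambda_1$ on the spline and a SCAD penalty $\lambda_2$ on the coefficients. They prove an oracle property when the number $K$ of triangles is $O(n^{1/3})$. Their first simulation, however, uses 90 to 286 triangles for 100 or 200 observations. On those meshes the $C^1$ quintic splines have dimension above 600.

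Their condition on $\lambda_1$ is only an upper bound, imposed to control bias. It is therefore natural to examine the limit $\lambda_1\downarrow0$ on a fine mesh, and to ask (i) how many triangles can be used before the data on $\beta_0$ are exhausted, (ii) whether $\beta_0$ can still be estimated once the spline interpolates, and (iii) how much shrinkage is then needed for selection.

Two lines of work bear on these questions. The first concerns series estimation in partially linear models. Donald and Newey (1994) allow $o(n)$ basis functions. Cattaneo, Jansson and Newey (2018), the closest result to our Theorem~\ref{T1}, allow a fraction of $n$ bounded away from one, with all leverages bounded away from one. Pairwise difference estimators with small bandwidths (Cattaneo, Jansson and Nagasawa, 2025) likewise draw their information from unusually close observations. For spatial generalized least squares, Gilbert, Ogburn and Datta (2024) prove consistency under a fixed positive nugget, which plays the role of $\lambda_1$.

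The second line concerns double descent (Belkin et al., 2019). When the feature matrix has full rank, prediction error peaks where the number of features is close to $n$ (Holzm\"uller, 2021). Shen et al.\ (2023) study the coefficients of least squares interpolators in linear models. In fixed dimension, standard kernel interpolants are inconsistent for the regression function (Rakhlin and Zhai, 2019; Haas et al., 2023). None of these results answers (i)--(iii). In particular, a spline design matrix can have many more columns than rows and still be deficient in row rank.

We answer all three questions. Let $D$ be the dimension of the polynomial space on one triangle, so that $D=21$ for quintics. The error in $\beta_0$ behaves as follows.
\begin{center}
\begin{tabular}{lll}\hline
Number of triangles & Order of the error & Limit law\\\hline
$n^{1/4}\ll K\lesssim n$ & $n^{-1/2}$ & normal\\
$n\ll K\ll n^{1+1/D}$ & $n^{-1/2}(K/n)^{D/2}$ & normal\\
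$K\asymp n^{1+1/D}$ & does not tend to zero & \\
$K\gg n^{1+1/D}$ & $(\log n\,\log\log n)^{-1}$ & Cauchy\\\hline
\end{tabular}
\end{center}
In the second row the information comes from rare groups of $D+1$ nearby sites. In the last row it comes from close pairs, which the surface must bend sharply to fit. The difficulty there is that groups of up to $D$ sites can be very hard to interpolate, for instance when they lie near an algebraic curve. Proposition~\ref{P} shows that such groups never outweigh the pairs.

Section 2 defines the estimator and Section 3 states the results. Section 4 draws consequences for implementation, and Section 5 discusses limitations. The appendices contain the proofs.

\section{Methodology}

\subsection{Penalized splines with a vanishing penalty}

Let $\triangle$ be a triangulation of $\Omega$ with $K$ triangles and longest edge $\delta$. Let $\Pd$ be the bivariate polynomials of degree at most $d$, and put $D=\dim\Pd=(d+1)(d+2)/2$. Fix $r\ge1$ and $d\ge3r+2$. Let $\Sp$ be the space of $C^r$ functions on $\Omega$ that belong to $\Pd$ on each triangle. The roughness of $s$ is
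\[
\En(s)=\int_\Omega\{(\partial_1^2s)^2+2(\partial_1\partial_2s)^2+(\partial_2^2s)^2\}.
\]
The symmetric smoothing matrix $H(\lambda_1)$ is determined by
\[
y^\top\{I-H(\lambda_1)\}y=\min_{s\in\Sp}\Big[\sum_{i=1}^n\{y_i-s(X_i)\}^2+\lambda_1\En(s)\Big].
\]

Let $\mathcal V=\{(s(X_i))_{i\le n}:s\in\Sp\}$. Write $M$ for the orthogonal projection onto $\mathcal V^\perp$ and $N=n-\dim\mathcal V$ for the residual degrees of freedom. Let $A$ be the symmetric matrix with $AM=0$ and
\[
y^\top Ay=\min\{\En(s):s\in\Sp,\ s(X_i)=y_i\text{ for all }i\},\qquad y\in\mathcal V.
\]
Then $I-H(\lambda_1)=M+\lambda_1A(I+\lambda_1A)^{-1}$, so that
\[
G:=\lim_{\lambda_1\downarrow0}\frac{I-H(\lambda_1)}{\tr\{I-H(\lambda_1)\}}
=\begin{cases}M/N,&N\ge1,\\ A/\tr A,&N=0.\end{cases}
\]

\subsection{The selection criterion}

Let $Y$ be the response vector and $Z$ the $n\times p$ covariate matrix. Wang and Wang (2021) minimize
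\[
\tfrac12(Y-Z\beta)^\top\{I-H(\lambda_1)\}(Y-Z\beta)+n\sum_{j=1}^pp_{\lambda_2}(|\beta_j|).
\]
Here $p_\lambda(t)=\int_0^t\min\{\lambda,(a\lambda-u)_+/(a-1)\}\,du$, with $a>2$, is the SCAD penalty of Fan and Li (2001). On their meshes the multiplier $n$ is asymptotically equal to $\tr\{I-H(\lambda_1)\}$. We use the trace as the multiplier, because with $n$ every coefficient would be set to zero as $\lambda_1\downarrow0$ when $N=0$. Dividing by the trace and passing to the limit gives
\begin{equation}\label{crit}
\mathcal R(\beta)=\tfrac12(Y-Z\beta)^\top G(Y-Z\beta)+\sum_{j=1}^pp_{\lambda_2}(|\beta_j|).
\end{equation}
Throughout, $\hb$ is a global minimizer of (\ref{crit}). For $N\ge1$ the loss is that of spline least squares. For $N=0$ it is proportional to the roughness of the smoothest spline through the partial residuals.

\section{Asymptotic Results}

The vector $\beta_0$ is fixed. Its first $q\ge1$ entries, denoted $\beta_{10}$, are nonzero and the rest vanish. Partition $\hb=(\hb_1^\top,\hb_2^\top)^\top$ accordingly.

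\subsection{Assumptions}

\textbf{Assumption 1.} $Z_i=h(X_i)+U_i$, and the triples $(X_i,U_i,\epsilon_i)$ are i.i.d.\ with independent components. Both $U_i$ and $\epsilon_i$ have mean zero and finite fourth moments, $\Sigma=\operatorname{Cov}(U_i)$ is positive definite, and $\sigma^2=\operatorname{Var}(\epsilon_i)>0$.

\noindent\textbf{Assumption 2.} $\alpha_0$ and the components $h_j$ of $h$ belong to $W^{2,\infty}(\Omega)$.

\noindent\textbf{Assumption 3.} $\Omega$ is a fixed bounded connected Lipschitz polygon, possibly with holes. The density $f$ of $X_i$ is bounded away from zero and infinity on $\Omega$.

\noindent\textbf{Assumption 4.} Every triangle has inradius at least $\delta/\nu$ for a fixed $\nu$, and $K/n^{1/4}\to\infty$.

\noindent\textbf{Assumption 5.} $\lambda_2\ge0$ is nonrandom and tends to zero.

\medskip
The additive covariate model in Assumption 1 is that of Gilbert, Ogburn and Datta (2024), and is more restrictive than the one in Wang and Wang (2021). Assumption 4 is the usual global quasi-uniformity, with a lower bound on $K$ that removes approximation bias.

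\subsection{Sampling properties}

Put $N_n=n\min\{1,(n/K)^D\}$, and let $\Sigma_s$ be the leading $q\times q$ block of $\Sigma$.

\begin{theorem}\label{T1}
Suppose Assumptions 1--5 hold and $K/n^{1+1/D}\to0$. Then $N/N_n$ and $N_n/N$ are $O_P(1)$. If $\lambda_2N_n^{1/2}\to\infty$, then $P(\hb_2=0)\to1$ and
\[
\sqrt N(\hb_1-\beta_{10})\Rightarrow\mathcal N(0,\sigma^2\Sigma_s^{-1}).
\]
When $q<p$, the condition $\lambda_2N_n^{1/2}\to\infty$ is also necessary for $P(\hb_2=0)\to1$.
\end{theorem}

Thus the root-$n$ rate survives when the spline dimension is any fixed multiple of $n$. The breakdown comes later.

\begin{theorem}\label{T2}
Suppose Assumptions 1--5 hold and $K\asymp n^{1+1/D}$. There is $c>0$ such that, for all large $n$, each coordinate of $\hb-\beta_0$ exceeds $c$ in absolute value with probability at least $c$. In particular, each irrelevant covariate is selected with probability at least $c$.
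\end{theorem}

Further refinement restores consistency. Put $\ell_n=\log\min(K/n,n)$, and let $V_s$ consist of the first $q$ coordinates of $U_1-U_2$.

\begin{theorem}\label{T3}
Suppose Assumptions 1--5 hold and $K/n^{1+1/D}\to\infty$. Then $P(N=0)\to1$. If $\lambda_2\log n\log\log n\to\infty$, then $P(\hb_2=0)\to1$ and
\[
(\ell_n\log\log n)(\hb_1-\beta_{10})\Rightarrow\xi,\qquad
Ee^{\mathrm it^\top\xi}=\exp\Big\{-\frac\pi4E|\epsilon_1-\epsilon_2|\;E|t^\top\Sigma_s^{-1}V_s|\Big\}.
\]
When $q<p$, the condition $\lambda_2\log n\log\log n\to\infty$ is also necessary for $P(\hb_2=0)\to1$.
\end{theorem}

The law of $\xi$ does not depend on the domain, the design density, the degree or the shape of the triangles. For Gaussian $U_i$ and $\epsilon_i$ its characteristic function is $\exp\{-(\sigma^2t^\top\Sigma_s^{-1}t)^{1/2}\}$. This is the multivariate Cauchy law whose scale matrix is the covariance matrix in Theorem~\ref{T1}. Refining from just above the threshold to $K=n^2$ divides the error by $D$, and further refinement has no first-order effect.

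\begin{corollary}\label{C1}
Under Assumptions 1--5, $\hb$ is consistent if and only if the sequence $K/n^{1+1/D}$ has no limit point in $(0,\infty)$.
\end{corollary}

\subsection{Polynomial interpolation at random points}

The next bound allows Theorem~\ref{T3} to reach down to the threshold. Give $\Pd$ the Euclidean norm $|\cdot|$ of the coefficients, and define $v(x)\in\Pd$ by $\langle v(x),g\rangle=g(x)$. The least singular value of the Vandermonde matrix of $x_1,\dots,x_k$ is
\[
\varsigma(x_1,\dots,x_k)=\min_{|c|=1}\Big|\sum_{l=1}^kc_lv(x_l)\Big|.
\]

\begin{proposition}\label{P}
Let $x_1,\dots,x_k$ be independent and uniform on the unit disc. Put $\theta=2$ if $k\le D-d$, and $\theta=1$ if $D-d<k\le D$. Then
\[
P(\varsigma\le t)\le C_d\,t^\theta\log^k(1/t),\qquad 0<t\le1/2.
\]
\end{proposition}

For comparison, conditioning on all points but one and applying the Remez inequality gives only the exponent $1/d$, which is too weak for our purpose.

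\section{Implementation}

The selection step in the algorithm of Wang and Wang (2021) residualizes both $Y$ and $Z$, as in Speckman (1988). Its loss uses $(I-H)^2$ in place of $I-H$. When $N\ge1$ the two versions have the same limit as the roughness penalty vanishes. Above the threshold they differ, and only (\ref{crit}) remains consistent.

\begin{corollary}\label{C2}
Suppose Assumptions 1--4 hold and $K/n^{1+1/D}\to\infty$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process. Independently, let $(V_k,\varepsilon_k)$ be i.i.d.\ copies of $(U_1-U_2,\epsilon_1-\epsilon_2)$. Then
\[
(Z^\top A^2Z)^{-1}Z^\top A^2Y-\beta_0\Rightarrow
\Big(\sum_k\Gamma_k^{-2}V_kV_k^\top\Big)^{-1}\sum_k\Gamma_k^{-2}V_k\varepsilon_k,
\]
and the limit is nondegenerate.
\end{corollary}

On both sides of the threshold, $Z^\top GZ$ is consistent for $\Sigma$ and $(Y-Z\hb)^\top G(Y-Z\hb)$ is consistent for $\sigma^2$; see Lemma~\ref{Lred}. Below the threshold the usual least squares standard errors are therefore valid, provided the degrees of freedom are computed from the rank of the spline design. Above it, Theorem~\ref{T3} calls for Cauchy quantiles.

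\section{Concluding Remarks}

For splines at random sites, interpolation fails as long as a single triangle holds more than $D$ observations. This local obstruction fixes the position of the peak, at $K\asymp n^{22/21}$ for quintics. Beyond the peak the coefficients are still recovered, but selection requires a far larger shrinkage parameter than the usual condition $\sqrt n\lambda_2\to\infty$ suggests.

The factors $n^{1/D}$ and $\log\log n$ grow very slowly, so the limits should not be read as numerical approximations at ordinary sample sizes. We report no simulations. The results concern fixed $p$ and the endpoint $\lambda_1\downarrow0$. They do not cover a roughness penalty chosen by cross-validation, and so do not conflict with the good numerical performance found by Wang and Wang (2021).

\appendix
\section*{Appendices}

\section{Some Preliminary Results}

Constants $c,C>0$ do not depend on $n$ or $\triangle$. Put $\mu=n/K$, $\rho_{ij}=|X_i-X_j|$ and $\rho_i=\min_{j\ne i}\rho_{ij}$. Note that $\delta\asymp K^{-1/2}$. We write $e_i$ for the unit vectors of $\mathbb R^n$, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_A^2=y^\top Ay$. The matrix $U$ and the vector $\epsilon$ collect the $U_i$ and the $\epsilon_i$. The symbol $\phi$ stands for any of $\alpha_0,h_1,\dots,h_p$, extended to $W^{2,\infty}(\mathbb R^2)$, or for its vector of values at the sites.

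We use one result from spline theory (Lai and Schumaker, 1998; 2007, Chapters 5 and 11). For $d\ge3r+2$ there is a linear map $\Qi:L^\infty(\Omega)\to\Sp$ that reproduces $\Pd$ and has the following local bound. The supremum of $|\Qi g|$ on a triangle is at most $C$ times that of $|g|$ on a bounded number of surrounding layers of triangles. By Markov's inequality there is then a constant $c_0$ with
\begin{equation}\label{Q1}
|\nabla^k\Qi g(z)|\le C\delta^{-k}\|g\|_{\infty,\Omega\cap B(z,c_0\delta)},\qquad k\le2.
\end{equation}
Hence $\Qi g(z)=g(z)$ if $g$ agrees with an element of $\Pd$ on $B(z,c_0\delta)$. Subtracting a Taylor polynomial gives
\begin{equation}\label{Q2}
|\nabla^k(g-\Qi g)(z)|\le C\delta^{m-k}\|\nabla^mg\|_{\infty,B(z,c_0\delta)},\qquad k\le2,\quad m=2,3.
\end{equation}

Join two sites when $\rho_{ij}\le16c_0\delta$, and call the connected components \emph{clusters}. For a cluster $\mathcal C$ and $g\in\Pd$, the spline
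\begin{equation}\label{cut}
\Qi\big(g\,1\{\operatorname{dist}(\cdot,\mathcal C)\le c_0\delta\}\big)
\end{equation}
equals $g$ on $\mathcal C$ and vanishes at distance more than $2c_0\delta$ from $\mathcal C$.

\begin{lemma}\label{Ldof}
(i) The expected number of sites in clusters of size above $D$ is at most $Cn\mu^D$, and $EN\le CN_n$.
(ii) If $N_n\to\infty$, then $P(N\ge cN_n)\to1$.
(iii) If $N_n\asymp1$, then $\liminf P(N\ge k)>0$ for every fixed $k$.
\end{lemma}

\begin{proof}
(i) A site in such a cluster has $D$ other sites within distance $C\delta$, which has probability at most $C\mu^D$. On a cluster of size at most $D$, polynomials in $\Pd$ almost surely take arbitrary values. By (\ref{cut}), $e_i\in\mathcal V$ for each of its sites. So $N$ is at most the number of sites in larger clusters.

(ii) If $\mu\ge2D$, then $N\ge n-DK\ge n/2$. Otherwise let $J$ count the triangles with more than $D$ sites. The sites of each such triangle support a nonzero vector of $\mathcal V^\perp$, so $N\ge J$. Also $EJ\ge cK\mu^{D+1}\ge cN_n$. Multinomial counts are negatively associated, so $\operatorname{Var}J\le EJ$, and Chebyshev's inequality applies.

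(iii) Now $\mu\to0$. For fixed $j$, any $j$ distinct triangles all contain more than $D$ sites with probability of exact order $\mu^{j(D+1)}$. Thus $E\binom Jj\asymp N_n^j\asymp1$ for each $j$. It follows that $P(J\ge k)\ge\{E\binom Jk\}^2/E\{\binom Jk^2\}$ is bounded away from zero.
\end{proof}

Put $\hS=Z^\top GZ$ and $\eta=Z^\top G(Y-Z\beta_0)$, partitioned like $\beta_0$. Define
\[
\beta^o=\begin{pmatrix}\beta_{10}+\hS_{11}^{-1}\eta_1\\0\end{pmatrix},\qquad
\eta_*=\eta_2-\hS_{21}\hS_{11}^{-1}\eta_1.
\]

\begin{lemma}\label{Lred}
Suppose $\kappa_n\to0$, $\|G\|_F=O_P(\kappa_n)$ and $\phi^\top G\phi=o_P(\kappa_n)$ for each $\phi$.

(i) $\eta=U^\top G\epsilon+o_P(\kappa_n)=O_P(\kappa_n)$. In probability, $\hS\to\Sigma$, $\hb\to\beta_0$ and $\|Y-Z\hb\|_G^2\to\sigma^2$.

(ii) If $\lambda_2/\kappa_n\to\infty$, then $P(\hb=\beta^o)\to1$.

(iii) $P(\hb_2=0,\ \|\eta_*\|_\infty>\lambda_2)\to0$.
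\end{lemma}

\begin{proof}
Given the sites, $U^\top GU$, $\epsilon^\top G\epsilon$ and $U^\top G\epsilon$ have means $\Sigma$, $\sigma^2$ and $0$. Their entries have variance at most $C\|G\|_F^2$. The entries of $\phi^\top G\epsilon$ and $\phi^\top GU$ are centered, with variance at most $C\|G\|_F\,\phi^\top G\phi=o_P(\kappa_n^2)$. The terms involving two smooth functions are $o_P(\kappa_n)$ by Cauchy--Schwarz. This proves the claims on $\eta$ and $\hS$.

Since $0\le p_{\lambda_2}\le(a+1)\lambda_2^2/2$, the inequality $\mathcal R(\hb)\le\mathcal R(\beta_0)$ gives $|\hb-\beta_0|\le C(\lambda_2+|\eta|)$ with probability tending to one. The rest of (i) follows.

The penalty is constant beyond $a\lambda_2$. So, with probability tending to one, on a fixed neighborhood of $\beta_0$,
\[
\mathcal R(\beta)-\mathcal R(\beta^o)=\tfrac12(\beta-\beta^o)^\top\hS(\beta-\beta^o)
+\sum_{j>q}\{p_{\lambda_2}(|\beta_j|)-\eta_{*j}\beta_j\}.
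\]
In case (ii), $|\hb-\beta_0|\le2C\lambda_2$ with probability tending to one. For $t\le2C\lambda_2$ we have $p_{\lambda_2}(t)\ge c\lambda_2t$, while $\eta_*=o_P(\lambda_2)$. The display is then positive at $\hb$ unless $\hb=\beta^o$. For (iii), the display shows that $\hb_2=0$ forces $\hb=\beta^o$. It also shows that $\beta^o$ is not a minimizer when $\|\eta_*\|_\infty>\lambda_2$.
\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

Since $M$ annihilates splines, (\ref{Q2}) gives
\begin{equation}\label{bias}
\phi^\top M\phi\le n\|\phi-\Qi\phi\|_\infty^2\le Cn/K^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
Here $N_n\to\infty$, and Lemma~\ref{Ldof} gives the order of $N$. We have $\|G\|_F=N^{-1/2}$, and $n/K^2=o(N_n^{1/2})$ by Assumption 4. Thus Lemma~\ref{Lred} applies with $\kappa_n=N_n^{-1/2}$.

Fix $t\in\mathbb R^p$ and put $b=MUt$. Then $|b|^2/N\to t^\top\Sigma t$ in probability. Since $\sum_jM_{ij}^2=M_{ii}\le1$, the conditional mean of $\sum_ib_i^4$ given the sites is at most $C\sum_iM_{ii}^2\le CN$. Lyapunov's theorem, applied to $b^\top\epsilon/\sqrt N$, shows that the conditional law of $\sqrt N\eta$ given the sites tends in probability to $\mathcal N(0,\sigma^2\Sigma)$. Lemma~\ref{Lred}(ii) now gives sufficiency.

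For necessity, take a subsequence on which $\lambda_2N_n^{1/2}$ is bounded. For some $C$, the event $\{\lambda_2\sqrt N\le C\}$ has probability at least $1/2$, and it depends only on the sites. The conditional limit of $\sqrt N\eta_*$ is a nondegenerate normal law. Hence $P(\|\eta_*\|_\infty>\lambda_2)$ stays away from zero, and Lemma~\ref{Lred}(iii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Chebyshev's inequality we can fix $k_0$ so that $\Sigma/2\preceq U^\top GU\preceq2\Sigma$ has conditional probability at least $1/2$ whenever $N\ge k_0$. By Lemma~\ref{Ldof}(i) and (iii) we can fix $k_1$ with $\liminf P(k_0\le N\le k_1)>0$. Work on the intersection of these events.

Comparing values of $\mathcal R$ shows that $\hb$ is within $O_P(\lambda_2)$ of the unpenalized minimizer. With (\ref{bias}), this gives
\[
\hb-\beta_0=(U^\top GU)^{-1}U^\top G\epsilon+o_P(1).
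\]
Given the sites and $U$, the $j$th coordinate of the leading term is linear in $\epsilon$. Its variance is $\sigma^2\{(U^\top GU)^{-1}\}_{jj}/N\ge c/k_1$, and its fourth moment is at most $C$ times its squared variance. The Paley--Zygmund inequality completes the proof.
\end{proof}

\section{Proof of Proposition \ref{P}}

It suffices to treat small $t$. Let $B$ be the closed unit disc. Step 2 combines the area formula with B\'ezout's theorem, a standard device of tame geometry (Yomdin and Comte, 2004). Steps 3 and 4 bound the resulting Jacobian from below, using the nilpotency of differentiation on $\Pd$.

\medskip\noindent\textit{Step 1: fixing the sizes of the coefficients.}
If $\varsigma\le t$, there is $c\in\mathbb R^k$ with $\max|c_l|=1$ and $|\sum c_lv(x_l)|\le Ct$. After increasing $C$ we may assume $|c_l|\ge t$ for all $l$. Write $c_l=b_l\gamma_l$, where $b_l$ is a signed power of two and $\gamma_l\in[1,2)$. There are $O\{\log^k(1/t)\}$ possible vectors $b$. Fix one, relabel so that $|b_1|=1$, and put
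\[
\Phi(x,\gamma)=t^{-1}\sum_{l=1}^kb_l\gamma_lv(x_l),\qquad
\mathcal B=\{x\in B^k:|\Phi(x,\gamma)|\le C_0\text{ for some }\gamma\in[1,2]^k\}.
\]
We must show that $\operatorname{vol}\mathcal B\le Ct^\theta$ for any fixed $C_0$.

\medskip\noindent\textit{Step 2: an integral bound.}
Let $\mathcal A$ be the part of $B^k\times[1/2,3]^k$ where $|\Phi|\le C_0+1$. Consider an $m\times m$ minor of the Jacobian matrix $\Phi'$, and freeze the variables not among its columns. The minor is then the Jacobian of a polynomial map $\mathbb R^m\to\mathbb R^m$ of degree at most $d+1$. Every point has at most $(d+1)^m$ regular preimages under this map, and its values on $\mathcal A$ are bounded. By the area formula, the absolute value of the minor has integral at most $C$ over $\mathcal A$. The Cauchy--Binet formula therefore gives
\begin{equation}\label{area}
\int_{\mathcal A}\det(I+\Phi'\Phi'^\top)^{1/2}\,dx\,d\gamma\le C.
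\end{equation}

For each $x$ define two quadratic forms on $\Pd$,
\[
Q(g)=|g|^2+t^{-2}\sum_lb_l^2g(x_l)^2,\qquad Q_1(g)=Q(g)+Q(\partial_1g)+Q(\partial_2g).
\]
The form associated with $I+\Phi'\Phi'^\top$ is $Q(g)+t^{-2}\sum b_l^2\gamma_l^2|\nabla g(x_l)|^2$, which is at least $cQ_1(g)$ on $\mathcal A$.

Let $L$ be the linear map $\gamma\mapsto\Phi(x,\gamma)$, so that $Q=I+LL^\top$. Let $x\in\mathcal B$ have witness $\gamma^0$. The section of $\mathcal A$ at $x$ contains the ellipsoid $|\gamma-\gamma^0|^2+|L(\gamma-\gamma^0)|^2\le1/4$, whose volume is $c(\det Q)^{-1/2}$. Hence (\ref{area}) yields
\begin{equation}\label{ratio}
\int_{\mathcal B}(\det Q_1/\det Q)^{1/2}\,dx\le C.
\end{equation}

\medskip\noindent\textit{Step 3: the ratio of determinants.}
Let $x\in\mathcal B$. Since $|L\gamma^0|\le C_0$ and $|\gamma^0|\ge1$, one of the $k$ singular values of $L$ is at most $C_0$. Thus $Q$ has $D-k+1$ orthogonal eigenvectors with eigenvalues at most $1+C_0^2$. Let $\mathcal W$ be their span and $\Pi$ the projection onto it. Then $Q^{-1}\succeq c\Pi$, and
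\begin{equation}\label{near}
|g(x_1)|\le Ct|g|,\qquad g\in\mathcal W.
\end{equation}

For $u\in B$ let $\partial_u=u_1\partial_1+u_2\partial_2$. This operator is nilpotent on $\Pd$, so $T_u=(I-\partial_u)^{-1}=\sum_m\partial_u^m$ has determinant one. Define $\Psi_u:\Pd\to\mathbb R^2$ by $\Psi_ug=\nabla(T_ug)(x_1)$. The identity $g=T_ug-\partial_uT_ug$ gives $Q(g)\le2Q_1(T_ug)$. Since $|b_1|=1$, we also have $t^{-2}|\Psi_ug|^2\le Q_1(T_ug)$. Therefore
\[
\det Q_1=\det(Q_1\circ T_u)\ge c\det(Q+t^{-2}\Psi_u^\top\Psi_u)
\ge c\det Q\;\det(I_2+ct^{-2}\Psi_u\Pi\Psi_u^\top).
\]
We claim that for some $u\in B$ the $\theta$th largest singular value of $\Psi_u\Pi$ is at least $c$. Given the claim, $\det Q_1/\det Q\ge ct^{-2\theta}$ on $\mathcal B$, and (\ref{ratio}) proves the proposition.

\medskip\noindent\textit{Step 4: proof of the claim.}
Suppose the claim fails along a sequence $t\to0$. By compactness and (\ref{near}), we obtain a point $x_1$ and a space $\mathcal W$ of dimension $D-k+1$ such that all elements of $\mathcal W$ vanish at $x_1$, and $\Psi_u$ has rank below $\theta$ on $\mathcal W$ for every $u\in B$. Translate $x_1$ to the origin. Write $g\in\mathcal W$ as a sum of homogeneous parts $g_1+\dots+g_d$. Then
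\[
\Psi_ug=\sum_{m=1}^d\partial_u^{m-1}\nabla g_m=\nabla\widetilde g(u),\qquad\text{where }\widetilde g=\sum_{m=1}^d(m-1)!\,g_m.
\]
The polynomial $\widetilde g$ is constant only if $g=0$. This is already a contradiction when $\theta=1$.

Let $\theta=2$. Choose $g^0\in\mathcal W$ and an interior point $u^0$ of $B$ with $\nabla\widetilde g^{\,0}(u^0)\ne0$. All the gradients $\nabla\widetilde g$ are parallel, so near $u^0$ every $\widetilde g$ is a function of $\widetilde g^{\,0}$. Consider the line through $u^0$ in the direction $\nabla\widetilde g^{\,0}(u^0)$. If $\widetilde g$ is constant on this line, it is constant near $u^0$, and so $g=0$. Thus $\mathcal W$ embeds in the univariate polynomials of degree at most $d$ modulo constants. This gives $D-k+1\le d$, contradicting $k\le D-d$. \qed

\section{Proofs of Theorem \ref{T3} and the Corollaries}

Now $n\mu^D\to0$. For large $n$ we have $\mu\le n^{-1/D}$, $\delta\le Cn^{-1/2-1/(2D)}$ and $\ell_n\asymp\log n$. By Lemma~\ref{Ldof}(i), with probability tending to one every cluster has at most $D$ sites and $N=0$. We work on this event. Let $\mathcal L$ be the set of sites in clusters of size at least three.

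We shall use the following \emph{bump of radius} $R\ge16c_0\delta$ at a point $x$. Apply $\Qi$ to a rescaled smooth cutoff that equals one on $B(x,R/8)$ and vanishes outside $B(x,R/4)$. The resulting spline equals one on $B(x,R/16)$, vanishes outside $B(x,R/3)$, and has roughness at most $CR^{-2}$ by (\ref{Q2}).

\begin{lemma}\label{Lcrude}
There are weights $w_i$ with $A\preceq C\operatorname{diag}(w_i)$, such that $w_i=\rho_i^{-2}$ for $i\notin\mathcal L$ and $\sum_{i\in\mathcal L}w_i=O_P(n^{2-c})$ for some $c>0$.
\end{lemma}

\begin{proof}
For each $i$ we construct a spline with values $e_i$ and roughness at most $Cw_i$. For a cluster of size one, take the bump of radius $\rho_i$. For a cluster of size two, use (\ref{cut}) with an affine $g$ of gradient norm $1/\rho_i$, and apply (\ref{Q1}).

For larger clusters, fix $O(K)$ discs of radius $C\delta$ such that every possible cluster of size at most $D$, with its $c_0\delta$-neighborhood, lies in one of them. Rescale the first such disc to the unit disc, and let $\varsigma$ be the singular value of the rescaled cluster. There is a polynomial of norm at most $1/\varsigma$ with the required values. By (\ref{cut}) and (\ref{Q1}) we may take $w_i=K\varsigma^{-2}$.

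Splines belonging to different clusters have disjoint supports, and each cluster has at most $D$ sites. This proves the matrix inequality.

Let $S_k$ be the sum of the $w_i$ over clusters of size $k\ge3$. By Proposition~\ref{P}, $\varsigma^{-2s}$ is integrable for $s<\theta/2$. Since $s<1$, summing over discs and $k$-subsets gives
\[
ES_k^s\le CK^s\cdot K(n\delta^2)^k\le CK^sn\mu^{k-1}.
\]
Thus $S_k=O_P\{K(n\mu^{k-1})^{1/s}\}$. Let $\iota>0$ be arbitrary. If $k\le D-d$, take $s$ near $1$ to get $S_k=O_P(n^{2+\iota}\mu)=O_P(n^{2-1/D+\iota})$. If $k>D-d$, take $s$ near $1/2$ to get
\[
S_k=O_P(n^{3+\iota}\mu^{2D-2d-1})=O_P(n^{1+(2d+1)/D+\iota}).
\]
Since $D>2d+1$, both exponents are below two for small $\iota$.
\end{proof}

The next lemma finds the cost of separating two close sites. Let $\omega_1,\omega_2,\omega_3$ be unit vectors at mutual angles $2\pi/3$. Points $z_k\in B(x+R\omega_k/2,R/10)$, $k=1,2,3$, are called \emph{anchors} for $B(x,R)$. We write $\En_B$ for roughness integrated over $B$.

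\begin{lemma}\label{Lpair}
Let $x,x'\in\Omega$ and $\rho=|x-x'|>0$. Suppose $\Lambda=\log\{R/(\rho\vee\delta)\}$ exceeds a sufficiently large constant.

(i) Some $s\in\Sp$ vanishes outside $B(x,R)$ and has $s(x)=1$, $s(x')=0$ and
\[
\En(s)\le4\pi(1+C\Lambda^{-1/2})/(\rho^2\Lambda).
\]

(ii) If $B=B(x,R)\subset\Omega$ has anchors $z_k$, then every $s\in\Sp$ satisfies
\[
\frac{|s(x)-s(x')|}\rho\le\Big\{\Big(\frac\Lambda{4\pi}\Big)^{1/2}+C\Big\}\En_B(s)^{1/2}+\frac CR\max_k|s(z_k)|.
\]
\end{lemma}

\begin{proof}
In polar coordinates $(t,\vartheta)$, the Hessian of a function $s$ has diagonal entries $s_{tt}$ and $s_t/t+s_{\vartheta\vartheta}/t^2$, and off-diagonal entry $(s_\vartheta/t)_t$. Let $u(t)=\pi^{-1}\int_0^{2\pi}s\cos\vartheta\,d\vartheta$. Bessel's inequality gives
\begin{equation}\label{polar}
\int_0^{2\pi}|\nabla^2s|^2d\vartheta\ge\pi\big[(u'')^2+3\{(u/t)'\}^2\big],
\end{equation}
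with equality when $s=u(t)\cos\vartheta$.

(i) Take $x'=0$, $x=(\rho,0)$ and $b=(2c_0+2)(\rho\vee\delta)$. Let $\psi$ be smooth, equal to one up to $\log b$ and to zero beyond $\log(R/4)$. In between let it be affine except on the two end intervals of unit length, with its first three derivatives $O(1/\Lambda)$. Put $g(z)=\rho^{-1}z_1\psi(\log|z|)$. By the equality case of (\ref{polar}),
\[
\En(g)\le\pi\rho^{-2}\int\{(\psi'+\psi'')^2+3\psi'^2\}=\rho^{-2}\{4\pi/\Lambda+O(\Lambda^{-2})\}.
\]
The function $g$ is linear on $B(0,b)$, and elsewhere $|\nabla^3g|\le C/(\rho\Lambda|z|^2)$. So $\Qi g$ has the required values and support, and (\ref{Q2}) gives $\En(g-\Qi g)\le C/(\rho\Lambda)^2$. Take $s=\Qi g$.

(ii) Take $x=0$, $x'=(\rho,0)$ and $b=2(\rho\vee\delta)$. Put $m(t)=\{u'(t)+3u(t)/t\}/4$, which equals $\partial_1s$ when $s$ is affine. By Cauchy--Schwarz the right side of (\ref{polar}) is at least $4\pi m'(t)^2$. Integrating against $t\,dt$ and using Cauchy--Schwarz again gives
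\[
|m(b)-m(R)|\le(\Lambda/4\pi)^{1/2}\En_B(s)^{1/2}.
\]
For $t\in\{b,R\}$, the Poincar\'e, Sobolev and trace inequalities on a rescaled disc provide an affine function $l_t$ with
\[
t^{-1}\|s-l_t\|_{\infty,B(0,t)}+|m(t)-\partial_1l_t|\le C\En_B(s)^{1/2}.
\]
It follows that $\{s(x')-s(x)\}/\rho$ is within $C\En_B(s)^{1/2}$ of $\partial_1l_b$. For $\rho\ge\delta$ this is immediate. For $\rho<\delta$, apply Markov's inequality to $s-l_b$ on the triangles meeting the segment $[x,x']$, all of which lie in $B(0,b)$. Finally,
\[
|\nabla l_R|\le CR^{-1}\max_k|l_R(z_k)|\le CR^{-1}\max_k|s(z_k)|+C\En_B(s)^{1/2}.
\]
Combining these bounds proves (ii).
\end{proof}

Put $F=\int f^2$, $\rho_-=1/(n\log n)$, $R_+=n^{-1/2}\log n$ and $\Omega_n=\{x:B(x,R_+)\subset\Omega\}$. The density of $\rho_{12}$ at $\rho$ is at most $2\pi F\rho$. By continuity of translation in $L^2$, it is $\{1+o(1)\}2\pi F\rho$ uniformly for $\rho\le n^{-1/2}$, even after restriction to $X_1\in\Omega_n$.

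From now on we also assume that all $\rho_{ij}\ge\rho_-$, and that $B(X_i,R_+)$ has sites as anchors whenever $X_i\in\Omega_n$. These requirements fail with probability $O(\log^{-2}n+ne^{-c\log^2n})$.

\begin{lemma}\label{Ltrace}
$\tr A=\{8\pi^2F+o_P(1)\}\,n^2\log\log n$.
\end{lemma}

\begin{proof}
Write $L_n=\log\log n$, $\Lambda(\rho)=\log\{n^{-1/2}/(\rho\vee\delta)\}$ and $\chi(\rho)=4\pi/\{\rho^2\Lambda(\rho)\}$. Note that $\Lambda(\delta)\ge c\log n$.

\textit{Lower bound.} Let $\mathcal J=\{\rho:L_n^2\le\Lambda(\rho)\le\log n/L_n\}$, which lies above $\delta$ for large $n$. Put
\[
S=\sum_{i\ne j}\chi(\rho_{ij})1\{\rho_{ij}\in\mathcal J,\ X_i\in\Omega_n\}.
\]
Then
\[
ES\sim8\pi^2Fn^2\int_{\mathcal J}\frac{d\rho}{\rho\Lambda(\rho)}\sim8\pi^2Fn^2L_n.
\]
Each summand is at most $n^{1+o(1)}$, and has conditional mean $O(L_n)$ given either of its sites. The variance formula for U-statistics gives $\operatorname{Var}S\le n^{3+o(1)}$, so $S/ES\to1$ in probability.

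For a nonzero summand, apply Lemma~\ref{Lpair}(ii) with $R=R_+$ to the smoothest spline with values $e_i$. This spline vanishes at the anchors, and $\log(R_+/\rho_{ij})\sim\Lambda(\rho_{ij})$. Hence $A_{ii}\ge\{1-o(1)\}\chi(\rho_{ij})$, uniformly. The indices $i$ with two or more nonzero summands contribute at most $Ce^{-2L_n^2}ES$ in mean. Thus $\tr A\ge\{1-o_P(1)\}ES$.

\textit{Upper bound.} By Lemma~\ref{Lcrude} the sites of $\mathcal L$ are negligible, and $A_{ii}\le C\rho_i^{-2}$ for the others. Put $\rho_+=n^{-1/2}\exp(-L_n^{1/2})$. The sites with $\rho_i>\rho_+$ contribute at most
\[
Cn^2+C\sum_{i\ne j}\rho_{ij}^{-2}1\{\rho_+<\rho_{ij}\le n^{-1/2}\}=O_P(n^2L_n^{1/2}).
\]
For a remaining site $i$, let $j$ be its nearest neighbor and put $R=n^{-1/2}\exp\{-\Lambda(\rho_{ij})^{1/2}\}$. Given $X_i$ and $X_j$, a third site falls in $B(X_i,R)$ with probability at most $CnR^2$. The sites for which this happens contribute, in mean, at most
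\[
Cn^2\int_{\rho_-}^{\rho_+}\exp\{-2\Lambda(\rho)^{1/2}\}\frac{d\rho}\rho=O(n^2).
\]
For all other sites, Lemma~\ref{Lpair}(i) gives $A_{ii}\le\{1+o(1)\}\chi(\rho_{ij})$.

It remains to bound $S'=\sum_{i\ne j}\chi(\rho_{ij})1\{\rho_-\le\rho_{ij}\le\rho_+\}$. We have $ES'\le8\pi^2Fn^2\{L_n+O(1)\}$, since any distances below $\delta$ add only $O(1)$ to the integral. As $S'\ge S$, Markov's inequality gives $S'-S=o_P(n^2L_n)$.
\end{proof}

The trace draws on pairs at many scales. The fluctuations come only from the closest pairs. Let $\mathcal P$ be the set of pairs $i<j$ with $\rho_{ij}\le n^{-1}\log^2n$. Put $\Gamma_{ij}=\pi Fn^2\rho_{ij}^2/2$ and
\[
P^*=\sum_{(i,j)\in\mathcal P}\Gamma_{ij}^{-1}(e_i-e_j)(e_i-e_j)^\top,\qquad A^*=\frac{\ell_n}{4\pi^2Fn^2}A.
\]

\begin{lemma}\label{LF}
$\|P^*\|_F=O_P(1)$ and $\|A^*-P^*\|_F=o_P(1)$.
\end{lemma}

\begin{proof}
Let $R_-=n^{-1/2}\log^{-3}n$. The expected size of $\mathcal P$ is $O(\log^4n)$. First moment bounds show that, with probability tending to one, the following hold for all $(i,j)\in\mathcal P$: no third site lies in $B(X_i,R_-)$, and the discs $B(X_i,R_+)$ are disjoint and contained in $\Omega$. In particular the pairs are disjoint, so $\|P^*\|_F^2=4\sum_{\mathcal P}\Gamma_{ij}^{-2}$. The points $\Gamma_{ij}$, $i<j$, have intensity at most one. Hence, for $T>0$,
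\begin{equation}\label{tail}
P(\min\Gamma_{ij}\le T)\le T,\qquad E\sum_{i<j}\Gamma_{ij}^{-2}1\{\Gamma_{ij}>T\}\le1/T.
\end{equation}
This proves the first claim.

Let $P_0=4\pi^2Fn^2P^*/\ell_n$, so that $\|y\|_{P_0}^2=(8\pi/\ell_n)\sum_{\mathcal P}(y_i-y_j)^2/\rho_{ij}^2$. Define
\[
W=\operatorname{diag}(w_i1\{i\text{ is in no pair of }\mathcal P\})+R_-^{-2}I.
\]
The mean of $\sum_{i\ne j}\rho_{ij}^{-4}1\{\rho_{ij}>n^{-1}\log^2n\}$ is $O(n^4/\log^4n)$. With Lemma~\ref{Lcrude}, this gives $\|W\|_F=O_P(n^2/\log^2n)$.

For pairs in $\mathcal P$ and either radius $R_\pm$, the quantity $\Lambda$ in Lemma~\ref{Lpair} is $\ell_n/2+O(\log\log n)$. Put $\tau_n=(\log n)^{-1/2}$. Decompose any $y\in\mathbb R^n$ as
\[
y=y'+\sum_{\mathcal P}y_j(e_i+e_j)+\sum_{\mathcal P}(y_i-y_j)e_i,
\]
where $y'$ vanishes on the pairs. Interpolate the first term by Lemma~\ref{Lcrude}, the second by bumps of radius $R_-$, and the third by Lemma~\ref{Lpair}(i) with $R=R_-$. Splines for different pairs have disjoint supports, so
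\[
\|y\|_A\le(1+C\tau_n)\|y\|_{P_0}+C\|y\|_W.
\]
Conversely, apply Lemma~\ref{Lpair}(ii) to the smoothest interpolant of $y$ on the disjoint discs $B(X_i,R_+)$. Minkowski's inequality gives
\[
\|y\|_{P_0}\le(1+C\tau_n)\|y\|_A+C\|y\|_W.
\]
Together these imply $\pm(A-P_0)\preceq C\tau_nP_0+C\tau_n^{-1}W$. Evaluating both sides in an orthonormal eigenbasis of $A-P_0$, we obtain
\[
\|A-P_0\|_F\le C\tau_n\|P_0\|_F+C\tau_n^{-1}\|W\|_F=O_P(n^2/\log^{3/2}n).
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\kappa_n=1/(\ell_n\log\log n)$. Lemmas~\ref{Ltrace} and \ref{LF} give $\|G/\kappa_n-P^*/2\|_F=o_P(1)$. Since all $\rho_{ij}\ge\rho_-$, Lemma~\ref{Lcrude} gives $\sum_iw_i=O_P(n^2\log n)$. By (\ref{Q2}),
\begin{equation}\label{smooth}
\phi^\top A\phi\le2\En(\Qi\phi)+C\delta^4\sum_iw_i=O_P(1).
\end{equation}
Hence Lemma~\ref{Lred} applies. The conditional mean square of $U^\top(G/\kappa_n-P^*/2)\epsilon$ given the sites is $o_P(1)$, so
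\[
\eta/\kappa_n=\frac12\sum_{\mathcal P}\Gamma_{ij}^{-1}(U_i-U_j)(\epsilon_i-\epsilon_j)+o_P(1).
\]

For each $T$, we have $\binom n2P(\Gamma_{12}\le T)\to T$ and $n^3P(\Gamma_{12}\le T,\Gamma_{13}\le T)\to0$. Under these two conditions the points $\Gamma_{ij}$ converge to a unit Poisson process (Silverman and Brown, 1978). The pairs of $\mathcal P$ are disjoint, so their marks are conditionally i.i.d.\ and symmetric. Truncating at $\Gamma_{ij}\le T$ and controlling the remainder by (\ref{tail}) gives
\[
\eta/\kappa_n\Rightarrow\zeta=\frac12\sum_k\Gamma_k^{-1}V_k\varepsilon_k,
\]
in the notation of Corollary~\ref{C2}. This is the series representation of a stable law (LePage, Woodroofe and Zinn, 1981). By the exponential formula for Poisson processes,
\[
\log Ee^{\mathrm it^\top\zeta}=-\int_0^\infty E\Big\{1-\cos\frac{t^\top V_1\varepsilon_1}{2x}\Big\}dx=-\frac\pi4E|\varepsilon_1|\,E|t^\top V_1|.
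\]
Lemma~\ref{Lred}(ii) gives sufficiency, with $\xi=\Sigma_s^{-1}\zeta_1$, where $\zeta_1$ consists of the first $q$ coordinates of $\zeta$.

Each coordinate of $\eta_*/\kappa_n$ converges to a nonzero linear combination of the coordinates of $\zeta$, which has a nondegenerate Cauchy law. If $\lambda_2/\kappa_n$ is bounded along a subsequence, then $P(\|\eta_*\|_\infty>\lambda_2)$ stays away from zero along it. Necessity follows from Lemma~\ref{Lred}(iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
If there is a limit point in $(0,\infty)$, apply Theorem~\ref{T2} along a subsequence. Otherwise every subsequence has a further subsequence on which the ratio tends to zero or to infinity. In both cases we have verified the hypotheses of Lemma~\ref{Lred}, and its part (i) gives consistency.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
By (\ref{smooth}), $|A^*\phi|^2\le\|A^*\|_F\,\phi^\top A^*\phi=o_P(1)$. Lemma~\ref{LF} then shows that $\|A^*Z-P^*U\|_F$ and $|A^*(Y-Z\beta_0)-P^*\epsilon|$ are $o_P(1)$. Since the pairs are disjoint,
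\[
(P^*)^2=2\sum_{\mathcal P}\Gamma_{ij}^{-2}(e_i-e_j)(e_i-e_j)^\top.
\]
The Poisson convergence and (\ref{tail}) give joint convergence of $Z^\top(A^*)^2Z$ and $Z^\top(A^*)^2(Y-Z\beta_0)$ to twice the two series in the statement. The $V_k$ almost surely span $\mathbb R^p$, so the limiting matrix is invertible. Given the $\Gamma_k$ and $V_k$, the limit has a positive definite covariance matrix, and hence is nondegenerate.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias--variance trade-off. \textit{Proc. Natl. Acad. Sci.} 116, 15849--15854.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2025). Robust inference for convex pairwise difference estimators. arXiv:2510.05991.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. \textit{Econometric Theory} 34, 277--301.

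Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \textit{J. Multivariate Anal.} 50, 30--40.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \textit{J. Amer. Statist. Assoc.} 96, 1348--1360.

Gilbert, B., Ogburn, E. L. and Datta, A. (2024). Consistency of common spatial estimators under spatial confounding. arXiv:2308.12181.

Haas, M., Holzm\"uller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Holzm\"uller, D. (2021). On the universality of the double descent peak in ridgeless regression. \textit{International Conference on Learning Representations}.

Lai, M.-J. and Schumaker, L. L. (1998). On the approximation power of bivariate splines. \textit{Adv. Comput. Math.} 9, 251--279.

Lai, M.-J. and Schumaker, L. L. (2007). \textit{Spline Functions on Triangulations}. Cambridge University Press.

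Lai, M.-J. and Wang, L. (2013). Bivariate penalized splines for regression. \textit{Statist. Sinica} 23, 1399--1417.

LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \textit{Ann. Probab.} 9, 624--632.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \textit{Conference on Learning Theory}.

Shen, D., Song, D., Ding, P. and Sekhon, J. S. (2023). Benign overfitting beyond prediction: The ordinary least squares interpolator. arXiv:2309.15769.

Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. \textit{J. Appl. Probab.} 15, 815--825.

Speckman, P. (1988). Kernel smoothing in partial linear models. \textit{J. Roy. Statist. Soc. B} 50, 413--436.

Wang, G. and Wang, J. (2021). On selection of semiparametric spatial regression models. arXiv:2106.00914.

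Wang, L., Wang, G., Lai, M.-J. and Gao, L. (2020). Efficient estimation of partially linear models for data on complicated domains by bivariate penalized splines over triangulations. \textit{Statist. Sinica} 30, 347--369.

Yomdin, Y. and Comte, G. (2004). \textit{Tame Geometry with Application in Smooth Analysis}. Springer.

\endgroup
\end{document}
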